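\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\rr}{\mathbf r}
\newcommand{\RR}{\mathbf R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Stability of Low-Rank Tensor Function Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{%
\begin{abstract}
Tensor functions model multi-dimensional data on continuous domains. Luo, Zhao, Li, Ng and Meng proved that a bounded function has a Tucker factorization if every unfolding of every tensor sampled from it has low rank. Their hypothesis is exact, and an arbitrarily small perturbation can destroy it. We prove a stable version of their theorem and determine the order of its best constant. If all sampled unfoldings of a function of $d\ge3$ variables are entrywise $\eps$-close to rank $r$, then the function is uniformly $7r^{(d-1)/2}\eps$-close to a factorization with an $r\times\dots\times r$ core. For every fixed $d$, the order $r^{(d-1)/2}$ is optimal. For three variables with ranks $3\le r_1\le r_2\le r_3\le r_1r_2/2$, the optimal order is $\sqrt{r_1r_2}$. Enlarging the sides of the core to $r^{d-1}$, or to any higher fixed power of $r$, lowers the order to exactly $r^{(d-2)/2}$. For a constant independent of $r$, sides exponential in $r$ are necessary and sufficient.
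\end{abstract}
\begin{IEEEkeywords}
Tensor factorization, tensor function rank, uniform approximation, stability
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
The Tucker format compresses a tensor into a small core and one factor for each mode. Its ranks can be read off one mode at a time, from the unfolding matrices. In the Frobenius norm this principle is stable. If each unfolding of an order-$d$ tensor is within $\eps$ of rank $r$, then the higher-order singular value decomposition (HOSVD) gives an approximation of Tucker rank $(r,\dots,r)$ with error at most $\sqrt d\,\eps$ \cite{HOSVD}.

Luo et al.\ \cite{Luo} carried the exact principle over to functions. They defined the F-rank of a function through the unfoldings of all tensors sampled from it. Their main theorem factorizes every bounded function of finite F-rank into a core and univariate factor functions, and it is the basis of their low-rank tensor function representation (LRTFR).

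Measured data have low rank only approximately. A continuous representation can be queried at any coordinate, so it is natural to measure its error in the uniform norm. This leads to the question studied here. If all sampled unfoldings are entrywise close to low rank, how close is the function to a single factorization? Our contributions are as follows.

{\bf (i)} We prove a stable factorization theorem whose zero-error case is the theorem of \cite{Luo}. For every fixed $d\ge3$, its best constant has order $r^{(d-1)/2}$.

{\bf (ii)} For three variables, the setting of \cite{Luo}, we find the best constant up to absolute factors for all ranks $3\le r_1\le r_2\le r_3\le r_1r_2/2$, however unbalanced.

{\bf (iii)} We show that a polynomially larger core can save a factor of order $\sqrt r$ and no more. Only an exponentially larger core removes the dependence on $r$.

{\bf (iv)} At the cost of one more factor of order $r$, the factor functions can be taken to be fibers of the given function, so that they inherit its smoothness.

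The upper bounds combine classical tools. The main new content is the matching lower bounds, which hold against every choice of core and factor functions.

\subsection{Related Work}
\subsubsection{Factorization from Mode-Wise Information}
The exact factorization is closely related to the theory of minimal subspaces of Falc\'o and Hackbusch \cite{FH}, who also proved existence of best Tucker approximations in tensor Banach spaces. Estimating a product of univariate operators by a telescoping sum is a standard method; see \cite{Gonska}. We apply it to the projections of Kadets and Snobar \cite{KS}. Projections of the same order of norm that use few samples are given in \cite{KPUU}. Lower bounds on projection norms do not answer our question, since an approximation may be nonlinear and may use other subspaces. Indeed, for $d=2$ the best constant is $1$.

The closest lower bound we know is due to Draisma, Kushilevitz and Weinreb \cite{DKW}. By counting Latin squares, they found Boolean functions of three arguments with large randomized communication complexity, although each two-party split has small complexity. Our lower bound for enlarged cores follows their counting strategy. It adds a construction (Lemma~\ref{lem:signs}) that yields the optimal exponent for every $d$. For prescribed subspaces, our question is a uniform-norm analogue of robust testing of tensor product codes \cite{BS}. We are not aware of an earlier determination of the optimal order for any $d\ge3$.

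\subsubsection{Entrywise Low-Rank Approximation}
For matrices, maximal-volume skeletons are within a factor $(r+1)^2$ of the best entrywise approximation \cite{GT}, and oversampling lowers this factor to $4r$ \cite{OZ}. Ullrich \cite{Ullrich} recently strengthened both bounds using Hilbert numbers and showed that his versions have optimal order. For three-way arrays, Oseledets, Savostianov and Tyrtyshnikov \cite{OST} built Tucker approximations from fibers. Their entrywise bound is a factor of order $r_1r_2r_3$ times the error of a given Tucker approximation. See \cite{Goreinov} for higher orders and \cite{CK} for the Frobenius norm. Other entrywise bounds measure the error relative to a norm of the array \cite{UT,CWW}. Our benchmark is the entrywise error of the separate unfoldings.

\section{Main Results}
\subsection{Preliminaries}
Let $X_1,\dots,X_d$ be nonempty sets and $D=X_1\times\dots\times X_d$. A \emph{tensor function} is a bounded function $f:D\to\R$. We write $\|\cdot\|$ for the supremum norm, which for a matrix is the largest modulus of an entry. We put $[N]=\{1,\dots,N\}$. The symbols $c_d,C_d$ denote positive constants that depend only on $d$.

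A \emph{mode-$i$ fiber} of $f$ is a function on $X_i$ obtained by fixing the other variables. The unfolding $\mathbf T^{(i)}$ of a tensor $\mathcal T$ has the mode-$i$ fibers as its columns. As in \cite{Luo}, $S[f]$ is the set of tensors obtained by evaluating $f$ on finite product grids, and
\[
(\text{F-rank}[f])_i=\sup_{\mathcal T\in S[f]}\operatorname{rank}\mathbf T^{(i)}.
\]
A \emph{factorization of size} $\rr=(r_1,\dots,r_d)$ is a function
\[
[\mathcal C;f_1,\dots,f_d](x)=\mathcal C\times_1f_1(x_1)\times_2\dots\times_df_d(x_d),
\]
where $\mathcal C\in\R^{r_1\times\dots\times r_d}$ and the factor functions $f_i:X_i\to\R^{r_i}$ are bounded.

\begin{theorem}[{Luo et al.\ \cite[Theorem 2]{Luo}}]\label{th:luo}
Let $d=3$. A tensor function of F-rank $\rr$ is a factorization of size $\rr$. Conversely, a factorization of size $\rr$ has F-rank at most $\rr$ in every mode.
\end{theorem}

\subsection{Stable Tensor Function Factorization}
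We first measure the failure of the hypothesis and of the conclusion of Theorem~\ref{th:luo}.

\begin{definition}
The \emph{F-rank defect} of $f$ at $\rr$ is
\[
\eps_\rr(f)=\max_{i\in[d]}\ \sup_{\mathcal T\in S[f]}\ \min_{\operatorname{rank}\mathbf M\le r_i}\|\mathbf T^{(i)}-\mathbf M\|.
\]
The \emph{factorization error} $E_\RR(f)$ is the infimum of $\|f-g\|$ over all factorizations $g$ of size $\RR$. For $\RR\ge\rr$, let $K(\rr,\RR)$ be the least constant such that
\[
E_\RR(f)\le K(\rr,\RR)\,\eps_\rr(f)
\]
for all domains and all $f$. Put $K(\rr)=K(\rr,\rr)$. For equal ranks we write $K_d(r,R)$ and $K_d(r)$.
\end{definition}

The defect vanishes exactly when $\text{F-rank}[f]\le\rr$. Sampling a factorization gives unfoldings of low rank, so $\eps_\rr(f)\le E_\rr(f)$ and $K(\rr)\ge1$. Our main theorem gives the reverse inequality and shows that its order is optimal.

\begin{theorem}[Stable factorization; proof in Section~\ref{sec:pf2}]\label{th:main}
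Let $d\ge3$ and $1\le r_1\le\dots\le r_d$.
\begin{itemize}
\item[\bf(i)] Every tensor function $f$ admits a factorization of size $\rr$ with
\[
\|f-[\mathcal C;f_1,\dots,f_d]\|\le U(\rr)\,\eps_\rr(f),\qquad
U(\rr)=1+2\sum_{i=1}^{d-1}\sqrt{r_1\cdots r_i}.
\]
\item[\bf(ii)] For $r\ge2$ and $k=\min\{d,\lceil\log_2r\rceil\}$,
\[
(40k)^{-(d-1)}\,r^{(d-1)/2}\le K_d(r)\le7\,r^{(d-1)/2}.
\]
\item[\bf(iii)] There is an absolute constant $c>0$ such that, whenever $3\le r_1\le r_2\le r_3\le r_1r_2/2$,
\[
c\sqrt{r_1r_2}\le K(r_1,r_2,r_3)\le5\sqrt{r_1r_2}.
\]
\end{itemize}
\end{theorem}

When $\eps_\rr(f)=0$, part (i) recovers the factorization in Theorem~\ref{th:luo}. Part (ii) gives the exact order for each fixed $d$. It also gives $\log K_d(r)=(\frac12+o(1))(d-1)\log r$ as $r\to\infty$, uniformly in $d\ge3$. Thus the HOSVD factor $\sqrt d$ is replaced by one that is exponential in $d$ once $r$ is large.

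\begin{remark}
The lower bounds in this paper are proved on finite grids, but they also hold for smooth functions on $[0,1]^d$. In each mode, assign a node of $[0,1]$ to each grid index $y$. Take a smooth nonnegative partition of unity $(\psi_{i,y})_y$ in which $\psi_{i,y}$ equals $1$ at the node of $y$. The extension $f\mapsto\sum_yf(y)\prod_i\psi_{i,y_i}(x_i)$ increases neither norms nor mode ranks, and sampling at the nodes inverts it. It therefore preserves $\eps_\rr$ and $E_\RR$.
\end{remark}

\subsection{Smoothness of the Factor Functions}
LRTFR uses smooth factor functions, whereas Theorem~\ref{th:main} provides bounded ones. Regularity can be retained by building the factors from $f$ itself.

\begin{corollary}[Proof in Section~\ref{sec:pfc}]\label{cor:fib}
In Theorem~\ref{th:main}(i), the components of each $f_i$ can be chosen to be mode-$i$ fibers of $f$, with error at most $(r_d+2)\,U(\rr)\,\eps_\rr(f)$.
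\end{corollary}

These components have every Lipschitz or differentiability property that $f$ has in its $i$-th variable. For three equal ranks the constant is $(2+o(1))r^2$, compared with the cubic order in \cite{OST}. By Theorem~\ref{th:main}(ii), for equal ranks and fixed $d$ it is within a factor of order $r$ of the best possible.

\subsection{Factorization with a Larger Core}
One may try to reduce the error by allowing the core to be larger than the ranks at which the defect is measured. The next theorem shows how much this can achieve.

\begin{theorem}[Proof in Section~\ref{sec:pf3}]\label{th:large}
Let $d\ge3$ and $2\le r\le R$.
\begin{itemize}
\item[\bf(i)] Already on grids with $4d^4R^d$ points in each mode,
\[
K_d(r,R)\ge c_d\left(\max\left\{\frac r{\log R},\ \frac{r\log^2r}{\log^2R}\right\}\right)^{(d-2)/2}.
\]
\item[\bf(ii)] If $R\ge r^{d-1}$, then
\[
K_d(r,R)\le C_d\left(1+\frac{r\log r}{\log R}\right)^{(d-2)/2}.
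\]
If $R\ge r\,16^{(d-2)r}$, then $K_d(r,R)\le2^d$.
\item[\bf(iii)] If $R\ge2r$ and each $X_i$ has at most $n$ points, $n\ge2$, then
\[
E_{(R,\dots,R)}(f)\le C_d\,r^{(d-2)/2}\sqrt{\log n}\ \eps_{(r,\dots,r)}(f).
\]
\end{itemize}
\end{theorem}

For fixed $d$ and $A$, parts (i) and (ii) give
\[
K_d(r,R)\asymp r^{(d-2)/2}\qquad(r^{d-1}\le R\le r^A).
\]
They also show that the least $R$ with $K_d(r,R)\le2^d$ satisfies $\log R\asymp r$. For three variables, the optimal loss therefore has order $r$ at $R=r$, order $\sqrt r$ at $R=r^2$ and at every higher fixed power, and order $1$ only at exponential $R$.

\section{Discussions}
\subsection{Influences of the Rank Profile}
Some upper restriction on $r_3$ is needed in Theorem~\ref{th:main}(iii). If $r_3\ge r_1r_2$, the third rank constraint follows from the first two, and Lemma~\ref{lem:tel} with $\ell=1$ gives $K(\rr)\le1+2\sqrt{r_1}$. We have not determined the order for $r_3>r_1r_2/2$.

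\subsection{Influences of the Core Size and the Number of Variables}
For $2r\le R<r^{d-1}$, Theorem~\ref{th:large} determines the loss up to a factor of order $\sqrt{\log r}$ on grids whose size is a sufficiently large fixed power of $r$. On arbitrary domains the order for $r<R<r^{d-1}$ remains open. We also do not know whether $k$ in Theorem~\ref{th:main}(ii) can be replaced by an absolute constant.

\section{Conclusions}
Low-rank tensor function factorization is stable in the uniform norm, with a constant independent of the domain and the sampling resolution. For a fixed number $d\ge3$ of variables, the best constant has order $r^{(d-1)/2}$. A polynomially larger core can lower the exponent by exactly one half.

\begin{thebibliography}{99}
\bibitem{Luo} Y. Luo, X. Zhao, Z. Li, M. K. Ng, and D. Meng, ``Low-rank tensor function representation for multi-dimensional data recovery,'' arXiv:2212.00262, 2022.
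\bibitem{HOSVD} L. De Lathauwer, B. De Moor, and J. Vandewalle, ``A multilinear singular value decomposition,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 21, 2000.
\bibitem{FH} A. Falc\'o and W. Hackbusch, ``On minimal subspaces in tensor representations,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{Gonska} H. H. Gonska, ``Products of parametric extensions: refined estimates,'' republished in \emph{J. Numer. Anal. Approx. Theory}, 2025.
\bibitem{KS} M. I. Kadets and M. G. Snobar, ``Some functionals over a compact Minkowski space,'' \emph{Math. Notes}, vol. 10, 1971.
\bibitem{KPUU} D. Krieg, K. Pozharska, M. Ullrich, and T. Ullrich, ``Sampling projections in the uniform norm,'' arXiv:2401.02220, 2024.
\bibitem{DKW} J. Draisma, E. Kushilevitz, and E. Weinreb, ``Partition arguments in multiparty communication complexity,'' arXiv:0909.5684, 2009.
\bibitem{BS} E. Ben-Sasson and M. Sudan, ``Robust locally testable codes and products of codes,'' \emph{Random Structures Algorithms}, vol. 28, 2006.
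\bibitem{GT} S. A. Goreinov and E. E. Tyrtyshnikov, ``Quasioptimality of skeleton approximation of a matrix in the Chebyshev norm,'' \emph{Dokl. Math.}, vol. 83, 2011.
\bibitem{OZ} A. I. Osinsky and N. L. Zamarashkin, ``Pseudo-skeleton approximations with better accuracy estimates,'' \emph{Linear Algebra Appl.}, vol. 537, 2018.
\bibitem{Ullrich} M. Ullrich, ``Skeleton approximation in the Chebyshev norm and Hilbert numbers,'' arXiv:2612.08098, 2026.
\bibitem{OST} I. V. Oseledets, D. V. Savostianov, and E. E. Tyrtyshnikov, ``Tucker dimensionality reduction of three-dimensional arrays in linear time,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 30, 2008.
\bibitem{Goreinov} S. A. Goreinov, ``On cross approximation of multi-index arrays,'' \emph{Dokl. Math.}, vol. 77, 2008.
\bibitem{CK} A. Cortinovis and D. Kressner, ``Low-rank approximation in the Frobenius norm by column and row subset selection,'' arXiv:1908.06059, 2019.
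\bibitem{UT} M. Udell and A. Townsend, ``Why are big data matrices approximately low rank?'' \emph{SIAM J. Math. Data Sci.}, vol. 1, 2019.
\bibitem{CWW} M. Che, Y. Wei, and C. Wu, ``Intrinsic low-Tucker-rank theory and unified tensor CUR decomposition for high-dimensional hyperinterpolation,'' arXiv:2607.19741, 2026.
\bibitem{DeVore} R. A. DeVore, ``Deterministic constructions of compressed sensing matrices,'' \emph{J. Complexity}, vol. 23, 2007.
\bibitem{WB} P. Wocjan and T. Beth, ``New construction of mutually unbiased bases in square dimensions,'' \emph{Quantum Inf. Comput.}, vol. 5, 2005.
\bibitem{Warren} H. E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol. 133, 1968.
\bibitem{KW} J. Kiefer and J. Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canad. J. Math.}, vol. 12, 1960.
\bibitem{Barvinok} A. Barvinok, ``Thrifty approximations of convex bodies by polytopes,'' \emph{Int. Math. Res. Not.}, 2014.
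\bibitem{JL} W. B. Johnson and J. Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.}, vol. 26, 1984.
\end{thebibliography}

\section{Proof of Theorem 2}\label{sec:pf2}
\subsection{Proof of Theorem 2 (i)}
Part 1 passes from sampled tensors to the whole domain. Part 2 combines the approximations obtained in the different modes.

\subsubsection*{Part 1. From Samples to Subspaces}
\begin{lemma}\label{lem:comp}
(a) Let $I\subset[d]$ and $\kappa\ge0$. Suppose that on every finite subgrid, $f$ is within $\kappa$ of a tensor whose mode-$i$ rank is at most $r_i$ for all $i\in I$. Then there is $g$ on $D$ with $\|f-g\|\le\kappa$ whose mode-$i$ fibers span a space of dimension at most $r_i$ for all $i\in I$.

(b) If, for every $i$, all mode-$i$ fibers of $h$ lie in a finite-dimensional space $W_i$, then $h\in W_1\otimes\dots\otimes W_d$.
\end{lemma}
\begin{proof}
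(a) The set of $g$ with $\|f-g\|\le\kappa$ is compact under pointwise convergence, by Tychonoff's theorem. Each $(r_i+1)$-minor of the possibly infinite mode-$i$ unfolding is a continuous function of $g$. Finitely many such minors, with $i\in I$, involve only a finite subgrid. They vanish if $g$ is the given tensor on that subgrid and equals $f$ elsewhere. By compactness, all of them vanish for some $g$. This proves (a), because linearly independent functions have a nonsingular evaluation matrix at suitable points.

(b) Choose points $\xi_{i,l}\in X_i$ and a basis $(w_{i,l})_l$ of $W_i$ with $w_{i,l}(\xi_{i,l'})=\delta_{ll'}$. If the mode-$i$ fibers of $h$ lie in $W_i$, then
\begin{equation}\label{eq:interp}
h(x)=\sum_lw_{i,l}(x_i)\,h(x_1,\dots,x_{i-1},\xi_{i,l},x_{i+1},\dots,x_d).
\end{equation}
Apply this identity for $i=1,\dots,d$ in turn.
\end{proof}

Put $\eps=\eps_\rr(f)$. Part (a) with $I=\{i\}$ gives spaces $W_i$ of bounded functions on $X_i$ and functions $g_i$ such that
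\begin{equation}\label{eq:gi}
\dim W_i\le r_i,\qquad\|f-g_i\|\le\eps,\qquad\text{the mode-$i$ fibers of $g_i$ lie in }W_i.
\end{equation}

\subsubsection*{Part 2. Combining the Modes}
A bounded linear operator $T_i$ on the bounded functions on $X_i$ acts on tensor functions, with the same norm bound, by acting on each mode-$i$ fiber.

\begin{lemma}\label{lem:tel}
Assume \eqref{eq:gi} and let $1\le\ell<d$. For $i\le\ell$, let $T_i$ have finite rank and norm at most $\tau_i$, and let it be the identity on $W_i$. Then $h=T_1\cdots T_\ell\,g_{\ell+1}$ satisfies
\[
\|f-h\|\le\Big(1+2\sum_{i=1}^\ell\tau_1\cdots\tau_i\Big)\eps.
\]
Its mode-$i$ fibers lie in the range of $T_i$ for $i\le\ell$, and in $W_{\ell+1}$ for $i=\ell+1$.
\end{lemma}
\begin{proof}
Since $(\mathrm{Id}-T_i)g_i=0$,
\[
f-h=\sum_{i=1}^\ell T_1\cdots T_{i-1}(\mathrm{Id}-T_i)(f-g_i)+T_1\cdots T_\ell(f-g_{\ell+1}).
\]
The estimate follows from $\|\mathrm{Id}-T_i\|\le1+\tau_i$. By \eqref{eq:interp}, an operator acting in another mode preserves the property that all mode-$i$ fibers lie in a given finite-dimensional space. This gives the last assertion.
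\end{proof}

The Kadets--Snobar theorem \cite{KS} states that every $m$-dimensional subspace of a Banach space is the range of a projection of norm at most $\sqrt m$. Apply Lemma~\ref{lem:tel} with $\ell=d-1$ and such projections onto the $W_i$. Then $\|f-h\|\le U(\rr)\eps$. By Lemma~\ref{lem:comp}(b), $h\in\bigotimes_iW_i$, so $h$ is a factorization of size $\rr$. \qed

\subsection{Proof of Theorem 2 (ii)}
For $r\ge2$ we have $U(r,\dots,r)\le2r^{(d-1)/2}/(1-2^{-1/2})\le7r^{(d-1)/2}$, which is the upper bound. The lower bound has four parts. Part 1 reduces the problem to prescribed subspaces. Part 2 supplies the vectors that define them. Part 3 builds tensors whose fibers are very close to these subspaces and which take arbitrary signs on a large set. Part 4 chooses the signs.

\subsubsection*{Part 1. Locking the Factor Subspaces}
We add a large tensor of exact low rank on new coordinates. This forces every good approximation to use the prescribed subspaces.

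\begin{lemma}\label{lem:lock}
Let $d\ge3$, let $Y_i$ be finite sets, and let $W_i\subset\R^{Y_i}$ be subspaces. Put $p_i=r_i-\dim W_i$ and assume
\begin{equation}\label{eq:room}
p_i\ge1,\qquad r_i\le\prod_{j\ne i}p_j\qquad(i\in[d]).
\end{equation}
Let $f_0$ be a tensor on $Y=\prod_iY_i$ whose mode-$i$ fibers are within $\eps>0$ of $W_i$ for every $i$. If $\|f_0-h\|\ge1$ for all $h\in\bigotimes_iW_i$, then $K(\rr)\ge1/\eps$.
\end{lemma}
\begin{proof}
Let $X_i=Y_i\sqcup Z_i$ with $|Z_i|=p_i$. The space $V_i=W_i\oplus\R^{Z_i}$ has dimension $r_i$. Call a mode-$i$ fiber \emph{new} if each of its fixed coordinates lies in the corresponding $Z_j$. Let $\mathcal H$ be the linear space of tensors $H$ on $\prod_iX_i$ such that:
\begin{itemize}
\item $H(x)=0$ whenever $x_j\in Y_j$ for at least two indices $j$;
\item every new mode-$i$ fiber lies in $V_i$, for every $i$.
\end{itemize}
A mode-$i$ fiber of $H$ that is not new is supported on $Z_i$. Hence all mode-$i$ fibers of $H$ lie in $V_i$.

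For a fixed $i$, we may prescribe the $\prod_{j\ne i}p_j$ new mode-$i$ fibers arbitrarily in $V_i$ and set all other entries to zero. The result belongs to $\mathcal H$. By \eqref{eq:room}, we can select $r_i$ new fibers, and their determinant in a basis of $V_i$ is then a nonzero polynomial on $\mathcal H$. Fix $H\in\mathcal H$ at which all $d$ of these polynomials are nonzero. For each $i$, the selected fibers $H(\cdot,z_1),\dots,H(\cdot,z_{r_i})$ form a basis of $V_i$.

Extend $f_0$ by zero. For $L=1,2,\dots$, every mode-$i$ fiber of $LH+f_0$ is within $\eps$ of $V_i$, so $\eps_\rr(LH+f_0)\le\eps$. The constant $K=K(\rr)$ is finite by Theorem~\ref{th:main}(i), and the tensors of Tucker rank at most $\rr$ form a closed set. Hence there are tensors $G_L=LH+h_L$ of Tucker rank at most $\rr$ with $\|h_L-f_0\|\le K\eps$. Pass to a subsequence along which $h_L\to h$.

Fix $i$ and $y\in\prod_{j\ne i}Y_j$. Since $d-1\ge2$, we have $H(\cdot,y)=0$. The $r_i+1$ vectors
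\[
L^{-1}G_L(\cdot,z_1),\ \dots,\ L^{-1}G_L(\cdot,z_{r_i}),\ G_L(\cdot,y)
\]
are linearly dependent. So are their limits $H(\cdot,z_1),\dots,H(\cdot,z_{r_i}),h(\cdot,y)$. Therefore $h(\cdot,y)\in V_i$, and its restriction to $Y_i$ lies in $W_i$. By Lemma~\ref{lem:comp}(b), $h|_Y\in\bigotimes_iW_i$. It follows that $1\le\|(f_0-h)|_Y\|\le K\eps$.
\end{proof}

\subsubsection*{Part 2. Nearly Unbiased Bases}
The next construction uses graphs of polynomials, as in \cite{DeVore}, with a Hadamard matrix placed on each graph, as in \cite{WB}.

\begin{lemma}\label{lem:bases}
For integers $n,k\ge1$ there are $1\le n'\le n$ and a list of $(2n)^k$ orthonormal bases of $\R^{n'}$ such that $|\ip uv|\le8k/\sqrt n$ whenever $u$ and $v$ come from different members of the list.
\end{lemma}
\begin{proof}
If $8k\ge\sqrt n$, take $n'=1$ and repeat one basis. Otherwise let $q$ be the power of two with $\sqrt n/2<q\le\sqrt n$. Then $q\ge8$ and $2n<8q^2\le q^3$. Take $n'=q^2$, with coordinates indexed by $\mathbb F_q^2$.

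There are $q^{3k}\ge(2n)^k$ polynomials $p$ over $\mathbb F_q$ of degree at most $3k$ with $p(0)=0$. For each $p$, the graphs of $p+b$, $b\in\mathbb F_q$, partition $\mathbb F_q^2$. On each graph place the $q$ rows of a Hadamard matrix, divided by $\sqrt q$. This gives an orthonormal basis. Graphs arising from different $p$ share at most $3k$ points, so the corresponding inner products have modulus at most $3k/q\le6k/\sqrt n$.
\end{proof}

Taking one vector from each basis gives $(2n)^k$ unit vectors in $\R^n$ with pairwise inner products of modulus at most $8k/\sqrt n$.

\subsubsection*{Part 3. Tensors with Prescribed Signs}
\begin{lemma}\label{lem:signs}
Let $v_1,\dots,v_N\in\R^m$ be unit vectors with $|\ip{v_x}{v_y}|\le\eta$ for $x\ne y$. Let $W=\{x\mapsto\ip u{v_x}:u\in\R^m\}$ and $1\le t\le d$. There is a set $\Gamma\subset[N]^d$ with $|\Gamma|\ge N^t/\binom dt$ and the following property. Every $\sigma:\Gamma\to\{\pm1\}$ extends to a tensor $f_\sigma$ on $[N]^d$ all of whose fibers, in all modes, are within $\binom{d-1}{t-1}\eta^{d-t}$ of $W$.
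\end{lemma}
\begin{proof}
Write $\operatorname{ag}(s,y)$ for the number of coordinates in which $s$ and $y$ agree. Let $\Gamma$ be maximal subject to $\operatorname{ag}(s,s')<t$ for distinct $s,s'\in\Gamma$. Every $y$ has $\operatorname{ag}(s,y)\ge t$ for some $s\in\Gamma$, and each $s$ accounts for at most $\binom dtN^{d-t}$ points $y$. This is the Gilbert--Varshamov argument, and it gives the size bound. Define
\[
f_\sigma(y)=\sum_{s\in\Gamma:\ \operatorname{ag}(s,y)\ge t}\sigma(s)\prod_{j=1}^d\ip{v_{s_j}}{v_{y_j}}.
\]
For $y\in\Gamma$ only $s=y$ occurs, so $f_\sigma(y)=\sigma(y)$.

Fix $i$ and $(y_j)_{j\ne i}$, and classify each $s$ by its number of agreements with these $d-1$ coordinates.
\begin{itemize}
\item With at least $t$ agreements, $s$ occurs for every $y_i$ and contributes an element of $W$ to the fiber.
\item With at most $t-2$ agreements, $s$ never occurs.
\item With exactly $t-1$ agreements, $s$ occurs only at $y_i=s_i$. It disagrees with $y$ in $d-t$ coordinates, so its term has modulus at most $\eta^{d-t}$.
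\end{itemize}
An element of $\Gamma$ is determined by any $t$ of its coordinates. Hence at most $\binom{d-1}{t-1}$ terms of the third kind occur at each $y_i$.
\end{proof}

\subsubsection*{Part 4. Choice of Parameters and Signs}
For $r<4$ the lower bound follows from $K_d(r)\ge1$. Let $r\ge4$ and put
\[
m=\lfloor r/2\rfloor\ge r/3,\qquad N=(2m)^k,\qquad t=\lceil d/k\rceil,\qquad\eta=8k/\sqrt m.
\]
Lemmas~\ref{lem:bases} and~\ref{lem:signs} give $W$ and $\Gamma$ with
\[
|\Gamma|\ge(2m)^d\Big/\binom dt>m^d\ge\dim W^{\otimes d}.
\]
So there is a nonzero $\varphi\in\R^\Gamma$ with $\sum_s\varphi(s)h(s)=0$ for all $h\in W^{\otimes d}$. Choose $\sigma$ with $\sigma\varphi=|\varphi|$. For every such $h$,
\[
\sum_{s\in\Gamma}\varphi(s)\big(f_\sigma(s)-h(s)\big)=\sum_{s\in\Gamma}|\varphi(s)|,
\]
and therefore $\|f_\sigma-h\|\ge1$.

If $k=d$, then $t=1$. Otherwise $m\le2^k$ and $t-1\le(d-1)/k$. In both cases $m^{t-1}\le2^{d-1}$. The distance of each fiber of $f_\sigma$ from $W$ is thus at most
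\[
2^{d-1}\Big(\frac{8k}{\sqrt m}\Big)^{d-t}
\le\Big(\frac{16k}{\sqrt m}\Big)^{d-1}m^{(t-1)/2}
\le\Big(\frac{16\sqrt6\,k}{\sqrt r}\Big)^{d-1}
\le\Big(\frac{40k}{\sqrt r}\Big)^{d-1}.
\]
Finally, $r-\dim W\ge r/2$ and $(r/2)^{d-1}\ge r$, so \eqref{eq:room} holds. Lemma~\ref{lem:lock} completes the proof. \qed

\subsection{Proof of Theorem 2 (iii)}
The upper bound follows from (i). For the lower bound we may assume $r_2\ge4$, since $K(\rr)\ge1$. When $r_2$ is much larger than $r_1$, the first mode has too few nearly orthogonal vectors for the previous construction. We therefore attach a whole orthonormal basis in the other two modes to each index of the first mode.

\subsubsection*{Part 1. The Subspaces and a Linear Relation}
Put $b=\lfloor r_2/4\rfloor\ge r_2/7$ and $a=\min\{\lfloor r_1/3\rfloor,b\}\ge r_1/7$. Let $(m,n)=(b,1)$ if $b\le a^2$, and $(m,n)=(a,\lfloor b/a\rfloor)$ otherwise. Then
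\[
a\le m\le a^2,\qquad b/2\le mn\le b,\qquad n=1\ \text{ or }\ n\ge a.
\]
Let $N=am^2+1\le(2a)^5$. Lemma~\ref{lem:bases} with $k=5$ gives, for $u\in[N]$, unit vectors $\alpha_u\in\R^a$ and $\beta_u\in\R^m$, and orthonormal bases $(o_{(u,j)})_{j\in[n']}$ of $\R^{n'}$ with $n'\le n$. For different values of $u$, their inner products have modulus at most $40/\sqrt a$, $40/\sqrt m$ and $40/\sqrt n$, respectively. When $n=1$ we simply repeat the basis $\{1\}$.

Set $Y_1=[N]$ and $Y_2=Y_3=[N]\times[n']$. For $x=(u,j)$ write $\bar x=u$. Define the Gram matrices
\[
A(u,v)=\ip{\alpha_u}{\alpha_v},\qquad B(u,v)=\ip{\beta_u}{\beta_v},\qquad Q(x,y)=B(\bar x,\bar y)\ip{o_x}{o_y}.
\]
Let $A_0,B_0,Q_0$ be these matrices minus the identity. Orthonormality gives $Q_0(x,y)=B_0(\bar x,\bar y)\ip{o_x}{o_y}$. Hence, entrywise,
\begin{equation}\label{eq:small}
|A_0|\le40/\sqrt a,\qquad|B_0|\le\min\{1,40/\sqrt m\},\qquad|Q_0|\le40^2/\sqrt{mn}.
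\end{equation}
Let $W_1$ be the column space of $A$, and let $W_2=W_3$ be that of $Q$. Their dimensions are at most $a$ and $mn$.

Since $N>am^2$, there is a nonzero $\varphi\in\R^N$ with $\sum_u\varphi_u\,\alpha_u\otimes\beta_u\otimes\beta_u=0$. The functional
\[
\Phi(h)=\sum_{x\in Y_2}\varphi_{\bar x}\,h(\bar x,x,x)
\]
vanishes on $W_1\otimes W_2\otimes W_3$. Indeed, summing first over each orthonormal basis gives
\[
\sum_x\varphi_{\bar x}A(v,\bar x)Q(y,x)Q(z,x)=\ip{o_y}{o_z}\sum_u\varphi_uA(v,u)B(\bar y,u)B(\bar z,u)=0.
\]

\subsubsection*{Part 2. The Tensor and Its Fibers}
Choose signs $\sigma_u$ with $\sigma_u\varphi_u=|\varphi_u|$, and define
\[
f_0(u,y,z)=\sum_{x\in Y_2}\sigma_{\bar x}\big[A(\bar x,u)Q(x,y)Q(x,z)-A_0(\bar x,u)Q_0(x,y)Q_0(x,z)\big]-\sigma_uB_0(u,\bar y)^2\delta_{yz}.
\]
Consider a point $(\bar y,y,y)$. The last term vanishes there. The bracket vanishes for $\bar x\ne\bar y$ by cancellation, and for $\bar x=\bar y$, $x\ne y$ by orthogonality. It equals $1$ for $x=y$. Thus $f_0(\bar y,y,y)=\sigma_{\bar y}$ and $\Phi(f_0)=\sum_x|\varphi_{\bar x}|$. It follows that $f_0$ has distance at least $1$ from $W_1\otimes W_2\otimes W_3$.

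Modulo $W_1$, we have $A(\bar x,\cdot)\equiv0$ and $-A_0(\bar x,\cdot)\equiv\delta_{\bar x,\cdot}$. So the mode-1 fiber at $(y,z)$ is congruent to
\[
u\mapsto\sigma_u\sum_{x:\,\bar x=u}Q_0(x,y)Q_0(x,z)-\sigma_uB_0(u,\bar y)^2\delta_{yz}
=\sigma_uB_0(u,\bar y)B_0(u,\bar z)\big(\ip{o_y}{o_z}-\delta_{yz}\big).
\]
This function has norm at most $40^3/(m\sqrt n)\le40^3/\sqrt{amn}$.

Modulo $W_2$, we have $Q(x,\cdot)\equiv0$ and $-Q_0(x,\cdot)\equiv\delta_{x,\cdot}$. So the mode-2 fiber at $(u,z)$ is congruent to
\[
y\mapsto Q_0(y,z)\big[\sigma_{\bar y}A_0(\bar y,u)+\sigma_uB_0(u,\bar z)^2\big].
\]
By \eqref{eq:small} and $m\ge a$, this function has norm at most $2\cdot40^3/\sqrt{amn}$. The same bound holds in mode 3, since $f_0$ is symmetric in $y$ and $z$.

It remains to check \eqref{eq:room}. We have $p_1\ge2r_1/3\ge2$, $p_2\ge3r_2/4\ge3$ and $p_3\ge3r_3/4$. Therefore
\[
p_1p_2\ge r_1r_2/2\ge r_3,\qquad p_1p_3\ge r_3\ge r_2,\qquad p_2p_3\ge r_3\ge r_1.
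\]
Lemma~\ref{lem:lock} gives $K(\rr)\ge\sqrt{amn}/(2\cdot40^3)$, and $amn\ge ab/2\ge r_1r_2/98$. \qed

\section{Proof of Corollary 1}\label{sec:pfc}
We use the standard maximal-volume argument. Fix $i$ and take $g_i$ from \eqref{eq:gi}. We may assume that its mode-$i$ fibers span $W_i$. Put $m=\dim W_i$. If $m=0$, set $g_i'=0$.

Otherwise the fibers form a bounded subset of $W_i$. Choose $m$ of them, at positions $\omega_1,\dots,\omega_m$, whose determinant in a fixed basis has modulus at least $m/(m+1)$ times the supremum. By Cramer's rule, every fiber satisfies
\[
g_i(\cdot,\omega)=\sum_{l=1}^m\lambda_l(\omega)\,g_i(\cdot,\omega_l),\qquad|\lambda_l(\omega)|\le1+1/m.
\]
Define $g_i'(\cdot,\omega)=\sum_l\lambda_l(\omega)f(\cdot,\omega_l)$. Then
\[
\|f-g_i'\|\le\eps+m(1+1/m)\eps\le(r_d+2)\eps.
\]
Thus \eqref{eq:gi} holds with $(r_d+2)\eps$ in place of $\eps$, and with subspaces spanned by at most $r_i$ fibers of $f$. Part 2 of the proof of Theorem~\ref{th:main}(i) gives the required factorization. Any unused components are filled with arbitrary fibers and given zero coefficients. \qed

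\section{Proof of Theorem 3}\label{sec:pf3}
\subsection{Proof of Theorem 3 (i)}
Warren's theorem \cite{Warren} states that $M$ real polynomials of degree at most $\Delta$ in $p\le M$ variables realize at most $(4e\Delta M/p)^p$ sign vectors in $\{\pm1\}^M$.

Let $N=4d^4R^d$, and take $N$ unit vectors in $\R^r$ with pairwise inner products of modulus at most $\eta$. Apply Lemma~\ref{lem:signs} with $t=2$. A factorization of size $(R,\dots,R)$ on $[N]^d$ has $p=R^d+dNR\le2dNR$ parameters, and its entries are polynomials of degree $d+1$ in them. Moreover,
\[
|\Gamma|\ge2N^2/d^2=8d^2NR^d\ge4dp.
\]
Fix $M=4dp$ points of $\Gamma$. On these points, factorizations realize at most
\[
(16e\,d(d+1))^p<16^{dp}=2^M
\]
sign vectors. Choose $\sigma$ whose restriction to these points is not realized. A tensor at distance less than $1$ from $f_\sigma$ has the signs $\sigma$ on $\Gamma$. Hence $E_{(R,\dots,R)}(f_\sigma)\ge1$, while $\eps_{(r,\dots,r)}(f_\sigma)\le(d-1)\eta^{d-2}$. This gives
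\begin{equation}\label{eq:eta}
K_d(r,R)\ge\frac1{(d-1)\eta^{d-2}}.
\end{equation}

Lemma~\ref{lem:bases} with $k=\lceil\log N/\log(2r)\rceil$ allows $\eta=C_d\log R/(\sqrt r\log r)$. Alternatively, choose the vectors independently and uniformly from $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, a given pair violates the bound $\eta$ with probability at most $2e^{-r\eta^2/2}$. A union bound allows $\eta=2\sqrt{(\ln N)/r}\le C_d\sqrt{(\log R)/r}$. Substituting the two choices in \eqref{eq:eta} proves (i). \qed

\subsection{Proof of Theorem 3 (ii)}
Restriction to a subgrid does not increase the defect. By Lemma~\ref{lem:comp} with $I=[d]$ and ranks $R$, it therefore suffices to treat finite sets $X_i$. Take $W_i$ and $g_i$ from \eqref{eq:gi}.

Suppose that, for $i\le d-2$, we have operators $T_i$ of rank at most $\rho$ and norm at most $\tau$ that are the identity on $W_i$. Put $h=T_1\cdots T_{d-2}\,g_{d-1}$. By Lemmas~\ref{lem:tel} and~\ref{lem:comp}(b), the slices of $h$ with $x_d$ fixed lie in one space of dimension at most $r\rho^{d-2}$. So every mode rank of $h$, including the last, is at most $r\rho^{d-2}$. Consequently,
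\begin{equation}\label{eq:rho}
K_d(r,R)\le1+2\sum_{i=1}^{d-2}\tau^i\qquad\text{for }R\ge r\rho^{d-2}.
\end{equation}
Kadets--Snobar projections have $\rho=r$ and $\tau=\sqrt r$. This proves the first assertion for $r^{d-1}\le R<r^{2d}$.

For larger $R$ we use the Kiefer--Wolfowitz theorem \cite{KW}, with Carath\'eodory's bound on the support. It states that for finite $X$ and a subspace $V\subset\R^X$ of dimension $m\ge1$, there is a probability measure $\mu$ on at most $m^2$ points such that
\begin{equation}\label{eq:kw}
\|v\|^2\le m\int v^2\,d\mu\qquad(v\in V).
\end{equation}
Following the tensor-power idea in \cite{Barvinok}, apply it to $V=\operatorname{span}\{w^k:w\in W_i\}$, whose dimension is at most $\Delta_k=\binom{r+k-1}k$. (If $W_i=\{0\}$, take $T_i=0$.) We obtain a set $\Omega$ of at most $\Delta_k^2$ points with
\[
\|w\|\le\tau\max_\Omega|w|\quad(w\in W_i),\qquad\tau=\Delta_k^{1/(2k)}.
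\]
For each $x\in X_i$, the functional $w|_\Omega\mapsto w(x)$ is thus well defined and has norm at most $\tau$. By the Hahn--Banach theorem it extends to a functional $\lambda_x$ on $\R^\Omega$ with the same bound. The operator $(T_iv)(x)=\lambda_x(v|_\Omega)$ is the identity on $W_i$, has norm at most $\tau$, and has rank at most $\rho=\Delta_k^2$.

For $R\ge r^{2d}$, choose $k=\min\{r,\lfloor\log R/(2d\log r)\rfloor\}\ge1$. Since $\Delta_k\le r^k$, we have $r\rho^{d-2}\le r^{2dk}\le R$. Also
\[
\tau^2\le2er/k\le C_d(1+r\log r/\log R),
\]
so \eqref{eq:rho} gives the first assertion. For the second, take $k=r$. Then $\Delta_r\le4^r$, so $\tau\le2$ and $\rho\le16^r$, and the right side of \eqref{eq:rho} is at most $2^d$. \qed

\subsection{Proof of Theorem 3 (iii)}
We use the Johnson--Lindenstrauss lemma \cite{JL} in its inner-product form, as in \cite{UT}. Given $M\ge2$ vectors in a Euclidean space, there is a linear map $G$ into $\R^r$ such that
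\[
|\ip{Gu}{Gv}-\ip uv|\le C\sqrt{(\log M)/r}\ \|u\|_2\|v\|_2
\]
for all $u,v$ among them. Here $C$ is absolute, and $G=0$ suffices when the prefactor is at least $1$.

Take $W_i$ and $g_i$ from \eqref{eq:gi}. If some $W_i$ is $\{0\}$, then $\|f\|\le\eps$ and there is nothing to prove. Otherwise, for $i<d$, let $\mu_i$ satisfy \eqref{eq:kw} for $W_i$, and let $(e_{i,l})_l$ be an $L_2(\mu_i)$-orthonormal basis of $W_i$. By \eqref{eq:kw}, $\sum_le_{i,l}(x)^2\le r$ for all $x\in X_i$. Hence
\[
P_iv=\sum_le_{i,l}\int v\,e_{i,l}\,d\mu_i
\]
is a projection onto $W_i$ of norm at most $\sqrt r$.

Put $P=P_1\cdots P_{d-1}$ and $h=Pg_{d-1}=P_1\cdots P_{d-2}\,g_{d-1}$. Lemma~\ref{lem:tel} gives $\|f-h\|\le7r^{(d-2)/2}\eps$. Write $x'=(x_1,\dots,x_{d-1})$. Then
\[
h(x',x_d)=(Pg_d)(x',x_d)+\ip{\xi(x')}{\zeta(x_d)},
\]
where $\xi(x')$ lists the values of the product basis at $x'$, and $\zeta(x_d)$ lists the coefficients of $(g_{d-1}-g_d)(\cdot,x_d)$ against that basis in $L_2(\mu_1\otimes\dots\otimes\mu_{d-1})$. We have $\|\xi(x')\|_2\le r^{(d-1)/2}$, and Bessel's inequality gives $\|\zeta(x_d)\|_2\le2\eps$.

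There are at most $n^{d-1}+n\le n^d$ of these vectors. Choose $G$ for them and set
\[
\tilde h(x',x_d)=(Pg_d)(x',x_d)+\ip{G\xi(x')}{G\zeta(x_d)}.
\]
Then $\|h-\tilde h\|\le2C\,r^{(d-2)/2}\sqrt{d\log n}\,\eps$. For $i<d$, the mode-$i$ fibers of $\tilde h$ lie in $W_i$. Each of its two summands has mode-$d$ rank at most $r$. By Lemma~\ref{lem:comp}(b), $\tilde h$ is a factorization of size $(r,\dots,r,2r)$, and the triangle inequality proves (iii). \qed

\end{document}
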